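# Classification of Blow-Up in Viscous Burgers-Type Equations for Attractive One-Dimensional Log-Gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field equation of a one-dimensional Brownian gas with logarithmic attraction, also known as the logarithmic Keller–Segel equation. We allow an additional drift which is Lipschitz in space and may depend on the solution, so that the viscous Burgers-type equation for the Cauchy transform does not close. We show that the Cole–Hopf transform still solves a linear parabolic equation, whose coefficients are real and remain bounded at blow-up. For positive solutions of bounded mass, this determines every interior singularity at the first blow-up time $T$. Each singularity consists of finitely many Cauchy densities of unit mass, located at the zeros of a Hermite polynomial on the scale $\sqrt{T-t}$. Their common width is $2\pi(T-t)\rho_*$, where $\rho_*>0$ is the density left behind at the blow-up point. On the circle, for smooth positive data and any smooth perturbation of the cotangent kernel, including the elliptic kernel, we prove that every finite pattern of blow-up points and multiplicities occurs. In the same setting the lifespan is continuous in the data, generic finite-time blow-up is the collapse of a single unit mass, and blow-up in infinite time requires integer total mass.

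## 1 Introduction and results

### 1.1 Log-gases and viscous Burgers-type equations

The large-$N$ limit of Dyson's Brownian motion model is governed by the inviscid complex Burgers equation for the Cauchy transform of the particle density [RS93]. Endo, Katori and Sakuma [EKS22] solved the initial-value problems for this equation and for its chiral and Bru–Wishart versions by means of functional equations. They ask how viscous equations can be treated, what happens for trigonometric and elliptic kernels, and how the singularity of a dynamical phase transition can be read off from a transform that evolves simply. Their viscous examples are repulsive. We take up these three themes for the *attractive* gas, in which a transition occurs in spite of the viscosity: part of the gas collapses to a point.

Viscosity appears when the coupling is of order $1/N$ [CL97]. Consider
$$
dX^j_t=\sqrt2\,dB^j_t-\frac{2M}{N}\sum_{l\ne j}\frac{dt}{X^j_t-X^l_t}-2b(t,X_t^j)\,dt,\qquad 1\le j\le N. \tag{1.1}
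$$
Formally, $\frac MN\sum_j\delta_{X^j_t}$ converges to a density $\rho$ of mass $M$ which solves
$$
\partial_t\rho=\rho''+2\big(\rho\,(\mathsf H\rho+b)\big)',\qquad \mathsf H\rho(x):=\mathrm{p.v.}\!\int\frac{\rho(y)}{x-y}\,dy. \tag{1.2}
$$
Primes denote spatial derivatives. We take (1.2) as our starting point.

For $b=0$, (1.2) is the one-dimensional Keller–Segel equation with logarithmic kernel [CPS07, BCC08]. Like the planar Keller–Segel equation it has a critical mass, here $M=1$, above which blow-up occurs. The Cauchy densities
$$
Q_\lambda(x):=\frac1\pi\frac{\lambda}{x^2+\lambda^2},\qquad\lambda>0,
$$
are stationary, and we call them *bubbles*. The boundary value $G=\mathsf H\rho-i\pi\rho$ of the Cauchy transform solves the viscous complex Burgers equation
$$
\partial_tG=G''+2GG', \tag{1.3}
$$
which the Cole–Hopf substitution $G=F'/F$ turns into the heat equation. This reduction is well known; see [BLM96], and [BBCL99] for the repulsive sign.

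The work closest to ours concerns (1.3) with general complex data. Poláčik and Šverák [PS08] proved that its singularities are isolated, by studying the zeros of complex caloric functions. Li [Li09] classified the possible rates, and showed that they are faster than self-similar and that the profiles are stationary solutions. For a deterministic particle approximation of (1.2), stability and rigidity of the collapse were studied in [CG16]. For the planar equation, see [Suz05, CLW22] for mass quantization, [CGMN22] for a stable blow-up, [CGMN24] for a collision of two bubbles, and [BC26] for the classification of radial solutions.

When a general drift is added or the kernel is changed, the equation for $G$ no longer closes. We show that, in spite of this, one can always write locally
$$
\pi\rho=-\operatorname{Im}\frac{F'}{F}, \tag{1.4}
$$
where $F$ solves
$$
\partial_tF=F''+2aF'+qF,\qquad a,q\ \text{real},\quad a,\ a',\ q\ \text{bounded}. \tag{1.5}
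$$
The coefficients depend on $\rho$, but their bounds involve $\rho$ only through its mass. Hence $F$ stays regular when $\rho$ blows up, and the singularities of $\rho$ are the zeros of $F$. Positivity of $\rho$ then permits only one normal form for a zero of given order. The coefficient $q$ is essentially the difference-quotient term in the loop equations of random matrix theory, where the stationary version of this linearization is familiar [EM09].

### 1.2 Results for the singularities

The first theorem is local. Let $I$ be a bounded open interval, let $0<T<\infty$, and let the integral in $\mathsf H$ extend over $I$. The force exerted by any mass outside $I$ is included in $b$.

**Assumption (A).** The function $\rho$ is positive and locally Hölder continuous on $(0,T)\times I$, solves (1.2) there in the sense of distributions, and satisfies $\int_I\rho(t,x)\,dx\le M$ for all $t$. The drift $b$ is real and measurable, and $b$ and $b'$ are bounded on $(0,T)\times J$ for every compact $J\subset I$.

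**Theorem 1.1.** *Assume* (A). *There are a continuous function $\rho_*\colon I\to(0,\infty)$ and a function $k\colon I\to\{0,1,2,\dots\}$, vanishing outside a finite set, with the following properties.*

*(i) As $t\uparrow T$,*
$$
\rho(t,x)\,dx\longrightarrow\rho_*(x)\,dx+\sum_{y\in I}k(y)\,\delta_y\qquad\text{vaguely},
$$
*and $\rho(t,\cdot)\to\rho_*$ locally uniformly on $\{k=0\}$. In particular $\sum_yk(y)<M$.*

*(ii) Let $k=k(x_*)\ge1$, and let $\xi_1<\dots<\xi_k$ be the zeros of the Hermite polynomial of degree $k$ for the weight $e^{-x^2}$. Put*
$$
\lambda(t):=2\pi\rho_*(x_*)\,(T-t).
$$
*There are points $x_j(t)=x_*+2\xi_j\sqrt{T-t}+O(T-t)$ such that*
$$
\rho(t,x)=\bigg\{\rho_*(x_*)+\sum_{j=1}^kQ_{\lambda(t)}\big(x-x_j(t)\big)\bigg\}\big(1+O(r|\log r|)\big) \tag{1.6}
$$
*as $r:=|x-x_*|+\sqrt{T-t}\to0$.*

We call $k(x_*)$ the *multiplicity* of the blow-up point $x_*$.

**Remark 1.2.** The error in (1.6) is relative, and it is uniform over the bubbles, the gaps between them and the outer region. Near $x_*$ it gives
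$$
\max_x\rho(t,x)\sim\frac{1}{2\pi^2\rho_*(x_*)\,(T-t)}.
$$
Thus there is only one blow-up exponent, whatever the multiplicity. Self-similar blow-up, for which the rate would be $(T-t)^{-1/2}$, is excluded, and so are nested bubbles. No boundary condition, symmetry, moment bound or free energy is assumed.

**Remark 1.3.** For $b=0$, a direct expansion of the caloric function $F$ is available, as in [PS08, Li09]. Without a sign condition it produces infinitely many exponents. Theorem 1.1 shows that positivity selects one of them, together with the whole configuration (1.6), and that the result does not depend on exact solvability.

### 1.3 Results for the initial-value problem on the circle

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and fix real functions $b_0\in C^\infty(\mathbb T)$ and $L\in C^\infty(\mathbb T^2)$. Consider
$$
\partial_t\rho=\rho''+2\big(\rho\,(\mathsf H^\circ\rho+b_\rho)\big)', \tag{1.7}
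$$
where
$$
\mathsf H^\circ\rho(x):=\mathrm{p.v.}\!\int_{\mathbb T}\frac12\cot\frac{x-y}2\,\rho(y)\,dy,\qquad b_\rho(x):=b_0(x)+\int_{\mathbb T}L(x,y)\rho(y)\,dy.
$$
Let $\mathcal D$ be the set of smooth positive functions on $\mathbb T$, with the $C^\infty$ topology.

The usual contraction argument in $L^2$ applies to (1.7), because $\mathsf H^\circ$ is bounded on $L^2$ and $\|\partial_xe^{t\partial_x^2}\|_{L^1\to L^2}\le Ct^{-3/4}$. Each $\rho_0\in\mathcal D$ therefore generates a unique maximal solution, with lifespan $T(\rho_0)\in(0,\infty]$. It is smooth and positive, has constant mass, and depends smoothly on $\rho_0$ on compact subintervals of $[0,T(\rho_0))$. The lifespan is lower semicontinuous. If it is finite, then $\|\rho(t)\|_2\to\infty$, and Theorem 1.1 applies on every proper arc.

The next theorem shows that $\sum_yk(y)<M$ is the only restriction on the blow-up points and their multiplicities.

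**Theorem 1.4.** *Let $x_1,\dots,x_n\in\mathbb T$ be distinct, let $k_1,\dots,k_n$ be positive integers, let $\rho_\circ\in\mathcal D$, and let $\delta>0$. There is $\rho_0\in\mathcal D$ of mass $\int\rho_\circ+\sum_jk_j$ whose solution of* (1.7) *blows up in finite time precisely at $x_1,\dots,x_n$, with multiplicities $k_1,\dots,k_n$ and with $\|\rho_*-\rho_\circ\|_\infty<\delta$.*

**Theorem 1.5.** *The following hold for* (1.7).

*(i) The lifespan $T\colon\mathcal D\to(0,\infty]$ is continuous.*

*(ii) The data whose solutions blow up in finite time at exactly one point, with multiplicity one, form an open dense subset of $\{\rho_0\in\mathcal D: T(\rho_0)<\infty\}$.*

*(iii) Let $\rho_0\in\mathcal D$ have mass $M$ and infinite lifespan. If $M$ is not an integer, the solution is uniformly bounded. If $\|\rho(t_n)\|_\infty\to\infty$, then a subsequence of $\rho(t_n)$ converges weakly to a sum of $M$ unit masses at distinct points.*

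**Remark 1.6.** Blow-up in infinite time does occur. Take $L=0$, $b_0=\sin x$ and $M=1$. The solution is global by Theorem 1.1(i). It is unbounded, because $\frac d{dt}\int\rho\cos x\,dx=2\int\rho\sin^2x\,dx$.

### 1.4 Applications

The *elliptic* log-gas has the force kernel
$$
\frac{d}{dx}\log\vartheta_1(x/2;\mathsf q)=\frac12\cot\frac x2+2\sum_{n\ge1}\frac{\mathsf q^{2n}}{1-\mathsf q^{2n}}\sin nx,\qquad0<\mathsf q<1.
$$
Its attractive version, with any smooth external force, is of the form (1.7). All three theorems apply to it.

On the line, Theorem 1.1 applies to positive classical solutions of bounded mass for the kernels $1/x$, $\coth x$ and $1/\sinh x$, with any $C^2$ external potential.

For the attractive *chiral* gas on $(0,\infty)$, the drift contains a multiple of $1/x$ and the image force $\int\rho(y)(x+y)^{-1}dy$. Theorem 1.1 describes all its singularities away from the origin. The map $x\mapsto x^2$ transfers the description to the attractive Bru–Wishart gas.

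Section 2 collects facts on linear parabolic equations, and Section 3 derives (1.4) and (1.5). The theorems are proved in Section 4. Section 5 contains concluding remarks.

## 2 Preliminaries

### 2.1 Heat polynomials

Near the origin of the $(t,x)$-plane we put $r=|x|+|t|^{1/2}$ and $\ell=r|\log r|$. We write $\phi=O_1(\omega)$ if $|\phi|+r|\phi'|\le C\omega$. The letters $c$ and $C$ denote positive constants.

The heat polynomial $h_k(t,x)=e^{t\partial_x^2}x^k$ has positive coefficients and is homogeneous of degree $k$ under $(t,x)\mapsto(R^2t,Rx)$. For $s>0$ and $y_j:=2\xi_j\sqrt s$,
$$
h_k'=kh_{k-1},\qquad h_{k+1}=xh_k+2th_k',\qquad h_k(-s,x)=\prod_{j=1}^k(x-y_j). \tag{2.1}
$$
Put $A=1+2\max_j|\xi_j|$, with $A=1$ for $k=0$. By homogeneity, $|h_k|\ge cr^k$ for $|x|\ge A|t|^{1/2}$. If $k$ is even, then $h_k\ge cr^k$ for $t\ge0$. For $t=-s\le0$, homogeneity and (2.1) give
$$
|h_k|+r|h_k'|\ge cr^k,\qquad
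w_k:=h_kh_{k+1}'-h_k'h_{k+1}=h_k^2\bigg(1+\sum_{j=1}^k\frac{2s}{(x-y_j)^2}\bigg)\ge cr^{2k}. \tag{2.2}
$$

### 2.2 Linear parabolic equations

The coefficients in (1.5) need only be measurable in $t$. A solution is a function $F$ such that $F$ and $F'$ are continuous and (1.5) holds in the sense of distributions. We use four known results.

**(P1) Interior estimates** [LSU68]. A bounded solution in a cylinder has $\partial_tF,F''\in L^p$ for all $p<\infty$ in every smaller cylinder with the same final time. There $F$ and $F'$ are Hölder continuous up to the final time, with norms at most $C\sup|F|$. If a bounded source is added, its supremum is added to this bound. If all spatial derivatives of $a$ and $q$ are bounded, so are those of $F$ in the smaller cylinder.

**(P2) Harnack inequality** [AS67]. Let $\rho\ge0$ be a weak solution of $\partial_t\rho=(\rho'+\beta\rho)'$ in an open set, with $\beta$ bounded. If a path in this set leads from $Z_1$ to $Z_2$ with strictly increasing time, then $\rho(Z_2)\ge c\rho(Z_1)$. The constant depends only on the geometry and on $\sup|\beta|$.

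**(P3) Strong unique continuation** [Poo96]. Let $v$ be a bounded solution of (1.5) on $(-\delta,0]\times\mathbb R$. If $v=O(r^m)$ at the origin for every $m$, then $v\equiv0$.

**(P4) Backward uniqueness** [LM60]. If $\psi$ is smooth on $[0,t_0)\times\mathbb T$, satisfies $\|\partial_t\psi+\psi''\|_2\le C\|\psi\|_{H^1}$, and vanishes at $t=0$, then $\psi\equiv0$.

### 2.3 Expansions at a zero

Let $F$ solve (1.5) in a backward or a full neighbourhood of $(T,x_*)$. The *local coordinates* $(t,x)$ at this point refer to the point
$$
\big(T+t,\ \gamma(t)+x\big),\qquad\gamma(t):=x_*-2\int_0^ta(T+\tau,x_*)\,d\tau=x_*+O(|t|).
$$
In these coordinates (1.5) keeps its form, with $a$ replaced by
$$
a(T+t,\gamma(t)+x)-a(T+t,x_*)=O(r).
$$
The quantity $r$ is comparable to the parabolic distance from $(T,x_*)$ in the original coordinates.

Expansions of the following kind are classical [Ang88, Han98]. We include a proof because we need two terms and uniform constants.

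**Lemma 2.1.** *In local coordinates the following hold.*

*(i) If $F=O(r^m)$ for an integer $m\ge0$, then $F=c_mh_m+c_{m+1}h_{m+1}+O_1(r^{m+1}\ell)$ for some $c_m,c_{m+1}\in\mathbb C$.*

*(ii) Let the spatial derivatives of $a$, $q$ and $F$ up to order $m+3$ be bounded on $[-\tau,0]\times[-1,1]$, where $\tau\le1$. If $F(0,x)=c_mx^m+c_{m+1}x^{m+1}+O(x^{m+2})$, then $F=c_mh_m+c_{m+1}h_{m+1}+O_1(r^{m+2})$ on this set. The constant depends only on $m$, these bounds and the constant in $a=O(r)$, and not on $\tau$.*

*Proof.* (i) By (P1) and rescaling, $F'=O(r^{m-1})$. Hence $g:=\partial_tF-F''=O(r^m)$.

For large $n$, let $g_n$ be the restriction of $g$ to $\{2^{-n-1}<r\le2^{-n}\}$, extended by zero, and let $V_n$ be its heat potential. Then $|V_n|\le C2^{-n(m+2)}$, and $V_n$ is caloric on $\{r<2^{-n-1}\}$. Let $P_n=\sum_{j\le m+1}c_{nj}h_j$ be its Taylor polynomial of parabolic degree $m+1$. The derivative estimates for caloric functions give
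$$
|c_{nj}|\le C2^{-n(m+2-j)},\qquad|V_n-P_n|\le Cr^{m+1}\min(r,2^{-n}).
$$
The second bound follows from Taylor's formula when $r\le2^{-n-2}$, and from the separate bounds on $V_n$ and $P_n$ otherwise. Summing, we get $\sum V_n=\sum P_n+O(r^{m+1}\ell)$.

The function $F-\sum V_n$ is bounded and caloric near the origin. Therefore $F=P+O(r^{m+1}\ell)$ with $P$ in the span of $h_0,\dots,h_{m+1}$. Since $F=O(r^m)$, only $h_m$ and $h_{m+1}$ occur. The bound on $(F-P)'$ follows from the rescaled estimate (P1), since $F-P$ solves the heat equation with source $g$.

(ii) Put $P=c_mh_m+c_{m+1}h_{m+1}$ and $\psi_l(t)=\partial_x^l(F-P)(t,0)$. The difference $F-P$ solves (1.5) with source $2aP'+qP$. For $l\le m+1$ we therefore have $\psi_l(0)=0$ and
$$
|\dot\psi_l|\le C\sum_{j\le l+2}|\psi_j|+C|t|^{(m-l)_+/2}.
$$
Starting from boundedness, $n$ integrations give $|\psi_l|\le C|t|^{\min(n,(m+2-l)/2)}$ for $l\le m+1$. Take $n=m+2$ and apply Taylor's formula in $x$. ∎

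Iterating (i) from $m=0$ gives an alternative. Either $F=O_1(r^m)$ for all $m$, or $F=c_kh_k+O_1(r^{k+1})$ with $c_k\ne0$ for some $k\ge0$. In the second case we say that $F$ has *order* $k$. This is also the order of vanishing of $F(T,\cdot)$ at $x_*$.

**Lemma 2.2.** *Let $F$ have finite order $k$ and satisfy $\operatorname{Im}(\overline FF')\le0$ for $t<0$. Write $F/c_k=u-iv$ with $u,v$ real. If $v$ has finite order, then*
$$
u=h_k+O_1(r^{k+1}),\qquad v=\kappa h_{k+1}+O_1(r^{k+1}\ell),\qquad\kappa>0. \tag{2.3}
$$

*Proof.* Since $a$ and $q$ are real, $u$ and $v$ solve (1.5). Let $m\ge k+1$ be the order of $v$, and let $\kappa\ne0$ be its leading coefficient. The hypothesis says that $uv'-u'v\ge0$. Rescaling gives $\kappa(h_kh_m'-h_k'h_m)\ge0$ at $t=-1$. Thus the nonconstant rational function $\kappa h_m/h_k$ increases between its poles.

Both polynomials have only real simple zeros. If $d$ zeros are common, the quotient has $m-d$ real zeros and $k-d$ poles. Monotonicity forces $m-d\le k-d+1$. So $m=k+1$, and (2.2) gives $\kappa>0$. The error terms come from Lemma 2.1(i) applied to $F$. ∎

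## 3 Linearization of viscous Burgers-type equations

**Proposition 3.1.** *Assume* (A), *and let $J$ be an open interval with $\overline J\subset I$. There is a bounded zero-free solution $F$ of an equation* (1.5) *on $(0,T)\times J$ such that* (1.4) *holds. Moreover,*
$$
\sup_{|x-x_0|\le R}|F(t,x)|\ge(R/e)^M \tag{3.1}
$$
*whenever $R\le1$ and $[x_0-R,x_0+R]\subset J$.*

*Proof.* Write $\langle\phi\rangle=\int_I\phi\rho\,dy$ and
$$
\mathcal Q[\phi]=\iint_{I^2}\frac{\phi(y)-\phi(\tilde y)}{y-\tilde y}\rho(y)\rho(\tilde y)\,dy\,d\tilde y.
$$
Then $|\mathcal Q[\phi]|\le M^2\sup|\phi'|$. For $\varphi\in C_c^\infty(I)$, symmetrization of (1.2) gives
$$
\frac d{dt}\langle\varphi\rangle=\langle\varphi''-2b\varphi'\rangle-\mathcal Q[\varphi']. \tag{3.2}
$$

Choose $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline J$. For $z=x+i\eta$ with $x\in J$ and $0<\eta<1$, take $\varphi(y)=\chi(y)\log(z-y)$. Then
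$$
\varphi'(y)=-\frac1{z-y}+\psi(y),\qquad\psi(y):=\frac{1-\chi(y)}{z-y}+\chi'(y)\log(z-y),
$$
and $\partial_y\psi$ is bounded uniformly in $z$. Put
$$
U=\langle\varphi\rangle,\qquad G=\Big\langle\frac1{z-y}\Big\rangle,\qquad E=\Big\langle\frac{1-\chi}{z-y}\Big\rangle,
$$
so that $G=U'+E$. Since $\mathcal Q[(z-\cdot)^{-1}]=G^2$, equation (3.2) becomes
$$
\partial_tU=G'+G^2+2\Big\langle\frac{\chi b}{z-y}\Big\rangle+N,\qquad N:=\big\langle\partial_y\psi-2b\chi'\log(z-y)\big\rangle-\mathcal Q[\psi].
$$
Hence $\tilde F=e^U$ satisfies $\partial_t\tilde F=\tilde F''+2a\tilde F'+\tilde q\tilde F$, with
$$
a=E+b(t,x),\qquad\tilde q=E'+E^2+N+2\Big\langle\chi(y)\frac{b(t,y)-b(t,x)}{z-y}\Big\rangle.
$$
By (A), the functions $a$, $a'$ and $\tilde q$ are bounded uniformly in $t$, $x$ and $\eta$.

Let $\eta\downarrow0$. Since $\rho$ is locally Hölder continuous, $U'\to\mathsf H(\chi\rho)-i\pi\rho$ locally uniformly. The coefficients converge boundedly, so the equation passes to the limit in distributions.

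In the limit $a$ is real and $\operatorname{Im}\tilde q=\operatorname{Im}N$. For $y\in\operatorname{supp}\chi'$, the quantity $\operatorname{Im}\log(x+i0-y)=\pi\mathbf 1_{(y>x)}$ does not depend on $x\in J$. Thus $\operatorname{Im}\tilde q$ depends only on $t$. The function $F=\tilde F\exp(-i\int_0^t\operatorname{Im}\tilde q)$ satisfies (1.4) and (1.5) with $q=\operatorname{Re}\tilde q$.

Finally, $\log|F|=\langle\chi\log|x-y|\rangle$ is bounded above. The mean of $\log|x-y|$ over $|x-x_0|\le R$ is at least $\log R-1$, which gives (3.1). ∎

On the circle the construction is global. For a smooth real function $\sigma$ on $\mathbb T$, put $\hat\sigma(n)=\int e^{-iny}\sigma(y)\,dy$ and
$$
G_\sigma:=\mathsf H^\circ\sigma-i\pi\sigma=-\frac i2\hat\sigma(0)-i\sum_{n\ge1}\hat\sigma(n)e^{inx}.
$$
Up to a real constant, every smooth periodic function without negative frequencies has this form. Applied to $G_\rho^2$, this gives the classical identity
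$$
2\mathsf H^\circ(\rho\,\mathsf H^\circ\rho)=(\mathsf H^\circ\rho)^2-\pi^2\rho^2+\text{const}. \tag{3.3}
$$
Define
$$
q_\rho(x):=2\mathsf H^\circ(b_\rho\rho)-2b_\rho\mathsf H^\circ\rho=\int_{\mathbb T}\big(b_\rho(y)-b_\rho(x)\big)\cot\frac{x-y}2\,\rho(y)\,dy.
$$
The functions $b_\rho-b_0$ and $q_\rho$ are integrals of smooth kernels against $\rho$ and $\rho\otimes\rho$. Hence, for all $\rho\ge0$ of mass at most $M$,
$$
\|b_\rho\|_{C^m}+\|q_\rho\|_{C^m}\le\Lambda_m,\qquad m\ge0. \tag{3.4}
$$
These constants, and those in the next proposition, depend only on $b_0$, $L$ and an upper bound for the mass.

**Proposition 3.2.** *Let $\rho$ be a smooth positive solution of* (1.7) *of mass $M$.*

*(i) There is a zero-free solution $F$ of* (1.5) *for $x\in\mathbb R$, with $(a,q)=(b_\rho,q_\rho)$, such that $F'/F=G_\rho$. It is unique up to a constant factor, and*
$$
F(t,x)=e^{-iMx/2}f(t,e^{ix}),\qquad f(t,\zeta)=f(t,0)\exp\int_{\mathbb T}\log(1-\zeta e^{-iy})\rho(t,y)\,dy. \tag{3.5}
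$$

*(ii) We have $|\partial_t\log f(t,0)|\le C$ and, for $R\le1$ and every $x_0$,*
$$
(R/C)^M|f(t,0)|\le\sup_{|x-x_0|\le R}|F(t,x)|\le2^M|f(t,0)|.
$$

*(iii) If $F_1,F_2$ are associated with two solutions $\rho_1,\rho_2$ of the same mass, then at each time*
$$
\|b_{\rho_2}-b_{\rho_1}\|_\infty+\|q_{\rho_2}-q_{\rho_1}\|_\infty\le C\,\frac{\|F_2-F_1\|_\infty}{\|F_1\|_\infty}.
$$

*Proof.* (i) Apply $\mathsf H^\circ-i\pi$ to (1.7) and use (3.3). For $G=G_\rho$ we obtain the viscous Burgers-type equation
$$
\partial_tG=\big(G'+G^2+2b_\rho G+q_\rho\big)'. \tag{3.6}
$$
Thus the form $G\,dx+(G'+G^2+2b_\rho G+q_\rho)\,dt$ is closed. Let $\log F$ be a primitive. Formula (3.5) follows by comparing logarithmic derivatives in $x$.

(ii) The quantity $\partial_t\log f(t,0)$ is the mean over $\mathbb T$ of $G'+G^2+2b_\rho G+q_\rho$. The mean of $G^2$ is $-M^2/4$, and $\int b_\rho G=-\int\rho\,(\mathsf H^\circ b_\rho+i\pi b_\rho)$ is bounded by (3.4). The bounds on $|F|$ follow from (3.5), as in the proof of (3.1).

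(iii) In the unit disc, $|f_1(\zeta)|\ge c\|F_1\|_\infty(1-|\zeta|)^M$ and $|f_2'/f_2|\le M/(1-|\zeta|)$. Therefore
$$
\bigg|\frac{f_2'}{f_2}-\frac{f_1'}{f_1}\bigg|=\bigg|\frac{(f_2-f_1)'}{f_1}-\frac{f_2'}{f_2}\,\frac{f_2-f_1}{f_1}\bigg|\le\frac{C}{(1-|\zeta|)^{M+1}}\frac{\|F_2-F_1\|_\infty}{\|F_1\|_\infty}.
$$
We have $-\zeta f'/f=\sum_{n\ge1}\hat\rho(n)\zeta^n$. Cauchy's estimate on $|\zeta|=n/(n+1)$ now gives
$$
|\hat\rho_2(n)-\hat\rho_1(n)|\le Cn^{M+1}\frac{\|F_2-F_1\|_\infty}{\|F_1\|_\infty}.
$$
The kernels defining $b_\rho$ and $q_\rho$ have rapidly decreasing Fourier coefficients, and the assertion follows. ∎

## 4 Proofs

### 4.1 Proof of Theorem 1.1

**Proposition 4.1.** *Let $F$ be a bounded solution of* (1.5) *in a backward neighbourhood of $(T,x_*)$. Assume that it has finite order $k$ there and that $\operatorname{Im}(\overline FF')<0$ for $t<T$. Then* (2.3) *holds. The function $\rho$ defined by* (1.4) *satisfies* (1.6) *with $\rho_*(x_*)=\kappa/\pi$, the sum being empty if $k=0$.*

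*Proof.* We use local coordinates and write $F/c_k=u-iv$, so that
$$
\pi\rho=\frac{uv'-u'v}{u^2+v^2}. \tag{4.1}
$$

*Step 1: $v$ has finite order.* The function $F'/F$ solves (3.6) weakly, with coefficients $a$ and $q$. Its imaginary part gives
$$
\partial_t\rho=\big(\rho'+2(\operatorname{Re}(F'/F)+a)\rho\big)'. \tag{4.2}
$$
In the region $x>A|t|^{1/2}$ near the origin we have $|F|\ge cr^k$. The drift in (4.2) is therefore $O(1/r)$ there, and this bound is invariant under parabolic scaling.

Put $Z_n=(-4^{-n},2^{1-n}A)$. By (P2), $\rho(Z_{n+1})\ge c\rho(Z_n)$ for all large $n$, with $c$ independent of $n$. If $v$ had infinite order, (4.1) would give $\rho(Z_n)=O(2^{-mn})$ for every $m$, a contradiction. Lemma 2.2 now gives (2.3), and (2.2) gives
$$
uv'-u'v=\kappa w_k\,(1+O(\ell)). \tag{4.3}
$$
This completes the proof for $k=0$.

*Step 2: factorization of $u$.* Let $k\ge1$, $t=-s$ and $\lambda=2\kappa s$. By (2.3), $u$ has a zero $x_j=y_j+O(s)$ near each simple zero $y_j$ of $h_k$. The polynomial $p=\prod_j(x-x_j)$ satisfies $p=h_k+O_1(r^{k+1})$.

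Given $x$, let $x_l$ be the nearest of these zeros, and put $d=|x-x_l|$. By continuity we may assume $d>0$. Then
$$
|x-x_j|\asymp r\quad(j\ne l),\qquad|p|\asymp r^{k-1}d,\qquad d\le Cr,\qquad r^2\le C(d^2+\lambda).
$$
The function $u-p$ vanishes at $x_l$ and has derivative $O(r^k)$. Hence $u=p\,(1+O(r))$.

*Step 3: the quotient* (4.1). Replacing the $y_j$ by the $x_j$ in (2.2) changes $w_k$ by $O(r^{2k+1})$. So (4.3) becomes
$$
uv'-u'v=p^2\Big(S+\frac\lambda{d^2}\Big)(1+O(\ell)),\qquad S:=\kappa+\sum_{j\ne l}\frac\lambda{(x-x_j)^2}=O(1).
$$
By (2.1) and (2.3), $v=\kappa xp-\lambda p'+O(r^{k+1}\ell)$. Thus
$$
\frac vp=-\frac\lambda{x-x_l}+O(r)+O\Big(\frac{r^2\ell}d\Big)=-\frac\lambda{x-x_l}(1+O(\ell))+O(r),
$$
and $u^2+v^2=p^2(1+\lambda^2/d^2)(1+O(\ell))$. We conclude that
$$
\pi\rho=\frac{Sd^2+\lambda}{d^2+\lambda^2}(1+O(\ell))=\Big\{S+(1-S\lambda)\frac\lambda{d^2+\lambda^2}\Big\}(1+O(\ell)).
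$$
Here $S\lambda=O(s)$, and $\lambda/(x-x_j)^2=\pi Q_\lambda(x-x_j)(1+O(s))$ for $j\ne l$. Since $\gamma(t)=x_*+O(s)$, this is (1.6) in the original coordinates. ∎

Now assume (A) and take $F$ from Proposition 3.1. By (P1), $F$ and $F'$ extend continuously to $t=T$. By (3.1), $F$ has finite order at every point $(T,x_*)$ with $x_*\in J$. Proposition 4.1 defines $k(x_*)$ and $\rho_*(x_*)>0$ and proves (ii). Formula (1.6) shows that these numbers do not depend on the choice of $J$ and $F$.

The zeros of $F(T,\cdot)$ are isolated. Away from them $\rho$ extends continuously to $t=T$, with value $\rho_*$. Letting $t\uparrow T$ in (1.6) shows that $\rho_*$ is continuous at the zeros as well.

By (1.6), every limit point as $t\uparrow T$ of the mass in $|x-x_*|<R$ equals $k(x_*)+O(R|\log R|)$. This proves the vague convergence. Finally $\int_I\rho_*+\sum_yk(y)\le M$, so $k$ vanishes outside a finite set and $\sum_yk(y)<M$. ∎

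Proposition 4.1 also applies to the function $F$ of Proposition 3.2. On the circle, the blow-up points and their multiplicities are therefore the zeros of $F(T,\cdot)$ and their orders.

### 4.2 Proof of Theorem 1.4

Put $K=\sum_jk_j$ and $M=K+\int\rho_\circ$, and choose $\Phi$ with $\Phi'/\Phi=G_{\rho_\circ}$. For a polynomial $P$ of degree at most $K$ with $P(0)=1$, put
$$
F_P(x)=e^{-iKx/2}P(e^{ix})\Phi(x).
$$
For $P_\circ(\zeta)=\prod_j(1-\zeta e^{-ix_j})^{k_j}$ we get
$$
F_\circ:=F_{P_\circ}=\text{const}\cdot\Phi(x)\prod_j\sin^{k_j}\frac{x-x_j}2. \tag{4.4}
$$

Let $T\le1$, and let $\mathcal X$ be the set of real measurable pairs $(a,q)$ on $[0,T]\times\mathbb T$ which obey the bounds (3.4) for almost every $t$. This set is convex, and it is compact and metrizable in the weak topology of $L^2$. All estimates below are uniform on $\mathcal X$, and $T$ is taken small.

*Step 1: prescribing the zeros.* Given $(a,q)\in\mathcal X$, solve (1.5) with initial value $F_P$. The solution satisfies $F(t,x+2\pi)=e^{-i\pi M}F(t,x)$. The maximum principle for the differentiated equations gives $\|F(t)-F_P\|_{C^m}\le C_mt\|F_P\|_{C^{m+2}}$. Impose the $K$ conditions
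$$
\partial_x^lF(T,x_j)=0,\qquad0\le l<k_j,\quad1\le j\le n. \tag{4.5}
$$
They form a linear system for the $K$ free coefficients of $P$. For $T=0$ its unique solution is $P_\circ$. For small $T$ it therefore has a unique solution $P=P_\circ+O(T)$. With this choice, $F(t)=F_\circ+O(T)$ in every $C^m$ for $0\le t\le T$.

*Step 2: positivity.* By (4.4), the Taylor coefficients of $F_\circ$ at $x_j$ satisfy $-\operatorname{Im}(c_{k_j+1}/c_{k_j})=\pi\rho_\circ(x_j)>0$. Lemma 2.1(ii) thus gives (2.3) for $F$ at $(T,x_j)$, with uniform constants and with $\kappa$ bounded below. Hence (4.3) holds uniformly.

It follows that there is $r_0>0$, independent of small $T$, such that $\operatorname{Im}(\overline FF')<0$ on $[0,T]\times I_j$ except at $(T,x_j)$, where $I_j=[x_j-r_0,x_j+r_0]$. We may assume that the $I_j$ are disjoint and that $\int_{I_j}\rho_\circ<1/2$. Outside these intervals $\operatorname{Im}(\overline{F_\circ}F_\circ')\le-c$, so $\operatorname{Im}(\overline FF')<0$ there too. Thus $F$ has no zeros for $t<T$, and (1.4) defines a positive periodic function $\rho$.

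*Step 3: the initial value.* For small $T$, $P$ has $k_j$ zeros near each $e^{ix_j}$, and none lies on the unit circle. The function $\rho(0)-\rho_\circ$ is a sum of Poisson kernels of unit mass. A zero outside the unit disc contributes with sign $+$, and a zero inside with sign $-$. If $n_j$ of the zeros near $e^{ix_j}$ lie inside, then
$$
\int_{I_j}\rho(0,x)\,dx\le k_j-2n_j+\tfrac12+o(1),\qquad T\to0.
$$
On the other hand, (2.3) shows that at the initial time $u$ has at least $k_j$ zeros in $I_j$. Since $\arg F$ is strictly decreasing, the integral is at least $k_j-1$. So $n_j=0$ for every $j$.

Consequently $F'/F$ has no negative frequencies at $t=0$, and its mean is $-iM/2$. It therefore equals $G_{\rho(0)}$, and $\rho(0)$ has mass $M$. By (4.2), so does $\rho(t)$ for all $t<T$.

*Step 4: a fixed point.* By (3.4), the map $(a,q)\mapsto(b_\rho,q_\rho)$ sends $\mathcal X$ into itself. To see that it is continuous, let a sequence of coefficients converge weakly. The corresponding functions $F$ are bounded and Lipschitz in $t$ in every $C^m$. Every limit point solves the limiting equation, has an initial value of the form $F_P$, and satisfies (4.5). By the uniqueness in Step 1, the whole sequence converges. Hence $\rho(t)$ converges uniformly for each $t<T$, and $(b_\rho,q_\rho)$ converges boundedly. The Schauder–Tychonoff theorem gives a fixed point.

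*Step 5: return to the nonlinear equation.* At the fixed point put $Y=\operatorname{Re}(F'/F)$ and $D=Y-\mathsf H^\circ\rho$. Equation (1.5) gives
$$
\partial_tY=\big(Y'+Y^2-\pi^2\rho^2+2b_\rho Y+q_\rho\big)'.
$$
Apply $\mathsf H^\circ$ to (4.2), use (3.3) and the definition of $q_\rho$, and subtract. The result is
$$
\partial_tD=\big(D'+(Y+\mathsf H^\circ\rho+2b_\rho)D-2\mathsf H^\circ(\rho D)\big)'.
$$
By Step 3, $D(0)=0$. The $L^2$ energy estimate on compact subintervals of $[0,T)$ gives $D\equiv0$. So (4.2) is (1.7).

By Proposition 4.1, $\rho$ blows up at time $T$ precisely at the $x_j$, with multiplicities $k_j$. After division by the product of sines in (4.4), $F(T)$ and $F_\circ$ still differ by $O(T)$ in $C^1$. Hence $\|\rho_*-\rho_\circ\|_\infty=O(T)$. ∎

### 4.3 Proof of Theorem 1.5

We first show that solutions which stay smooth on a common time interval can concentrate in its interior only by concentrating all their mass.

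**Proposition 4.2.** *Let $\rho^n$ be smooth positive solutions of* (1.7) *on $(-\delta,\delta)\times\mathbb T$ with masses $M_n\to M$. Suppose that $\|\rho^n(t_n)\|_\infty\to\infty$ for some $t_n\to0$. Then $M$ is a positive integer. Along a subsequence, $\rho^n(t)$ converges weakly to a finitely supported measure for every $|t|<\delta$, and the limit at $t=0$ is a sum of $M$ unit masses at distinct points.*

*Proof.* Take $F^n$ from Proposition 3.2, normalized by $f^n(0,0)=1$. By part (ii) of that proposition, (3.4) and (P1), a subsequence converges locally uniformly, with all spatial derivatives, to a bounded function $F$. We may assume that the coefficients converge weakly, so that $F$ solves an equation (1.5).

The lower bound in Proposition 3.2(ii) passes to the limit, so $F$ has finite order everywhere. Also $\operatorname{Im}(\overline FF')\le0$. Since $\rho^n(t_n)$ is unbounded, $F$ has a zero $(0,x_*)$, of some order $k\ge1$. Write $F/c_k=u-iv$.

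Suppose that $v$ has finite order at this zero. Then (2.3) holds in a full neighbourhood. Let $\Gamma$ be the boundary of the rectangle $|t|\le1$, $|x|\le A$. In local coordinates,
$$
\big(R^{-k}u,\ R^{-k-1}v\big)(R^2t,Rx)\longrightarrow(h_k,\kappa h_{k+1})\qquad\text{uniformly on }\Gamma\text{ as }R\to0.
$$
On $\Gamma$, the polynomial $h_k$ has $k$ simple zeros on the side $t=-1$, at most one simple zero on the side $t=1$, and no others. At each of them $h_{k+1}=2th_k'\ne0$, and
$$
\partial_x\arg(h_k+ih_{k+1})=-\frac1{2t}.
$$
The two sides are traversed in opposite directions. So $h_k+ih_{k+1}$ crosses the imaginary axis always in the same sense of rotation, and its winding number along $\Gamma$ is not zero. The same is then true of $F$ along a small rescaled copy of $\Gamma$. This is impossible for a locally uniform limit of the zero-free functions $F^n$.

Hence $v$ has infinite order. By (P3), $v=0$ for $t\le0$, and by uniqueness for the Cauchy problem $v=0$ for all $t$. It follows from (1.4) that $\rho^n(t)\to0$ locally uniformly away from the finitely many zeros of $F(t)$ in $\mathbb T$. By (3.5), each weak limit point $\mu$ of $\rho^n(t)$ satisfies
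$$
\log|F(t,x)|=\text{const}+\int\log\Big|2\sin\frac{x-y}2\Big|\,\mu(dy)
$$
away from these zeros. Thus $\mu$ assigns to each zero its order. This determines $\mu$, and shows that the orders add up to $M$ for every $t$.

It remains to see that the zeros at $t=0$ are simple. Near a zero of order $k$, and for $t>0$, we have $h_k\ge cr^k$ if $k$ is even and $h_k'\ge cr^{k-1}$ if $k$ is odd. So for small $t>0$ at most one zero remains nearby, and it is simple. Since the total order is constant, $k=1$. ∎

*Proof of (i) and (iii).* For (i), only upper semicontinuity is in question. Suppose that $\rho_0^n\to\rho_0$ and $T(\rho_0^n)\ge T+\delta$, where $T=T(\rho_0)<\infty$ and $0<\delta<T$. There are times $t_n\to T$ with $\|\rho^n(t_n)\|_\infty\to\infty$. By Proposition 4.2, the smooth function $\rho(T-\delta/2)$ would be a finitely supported measure, which is absurd.

For (iii), apply Proposition 4.2 to $\rho(t_n+\cdot)$. ∎

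*Proof of (ii).* Let $K(\rho_0)\ge1$ denote the total multiplicity for a datum with finite lifespan.

*Step 1: openness.* Let $\rho_0^n\to\rho_0$ with $T=T(\rho_0)<\infty$, and normalize $F^n$ and $F$ to equal $1$ at $(0,0)$. The $F^n$ are uniformly bounded and Lipschitz in $t$ in every $C^m$, and they converge to $F$ for $t<T$. Their lifespans $T_n$ tend to $T$ by (i). Hence $F^n(T_n)\to F(T)$ locally in every $C^m$.

Let $F(T)$ have a zero of order $k$ with leading coefficient $\alpha$. Rolle's theorem for $\operatorname{Re}(F^n(T_n)/\alpha)$ shows that the nearby zeros of $F^n(T_n)$ have total order at most $k$. So $K$ is upper semicontinuous, and $\{K=1\}$ is open.

*Step 2: reduction to a persistent pattern.* Suppose that $K\ge2$ on a nonempty open subset of $\{T<\infty\}$. In this subset choose $\rho_0$ with minimal $K$ and, subject to this, with as many blow-up points as possible. Denote these points by $x_1,\dots,x_n$ and their multiplicities by $k_1\ge\dots\ge k_n$. By Step 1 and the choice of $\rho_0$, every nearby datum has exactly one blow-up point near each $x_j$, of multiplicity $k_j$.

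Let $\alpha_j$ be the leading coefficient of $F(T)$ at $x_j$. Choose $g(x)=e^{-iMx/2}P(e^{ix})$, with $P$ a polynomial, such that
$$
g(x_1)=i\alpha_1,\qquad\text{and}\qquad g(x_2)=-i\alpha_2\quad\text{if }n\ge2.
$$

*Step 3: a perturbation in the direction $g$.* For a smooth real $\phi$ of mean zero, let $\rho^\epsilon$ be the solution with datum $\rho_0+\epsilon\phi$. Let $T^\epsilon$ be its lifespan, and put $\tau=\min(T,T^\epsilon)$. We claim that, for any $\delta>0$, one can choose $\phi$ and normalize $F^\epsilon$ so that
$$
\|F^\epsilon(\tau)-F(\tau)-\epsilon g\|_\infty\le\delta\epsilon,\qquad\|(F^\epsilon-F)'(\tau)\|_\infty\le C\epsilon \tag{4.6}
$$
for all small $\epsilon>0$.

Fix $0<t_0<T$ and put $\dot\rho=\partial_\epsilon\rho^\epsilon(t_0)|_{\epsilon=0}$. As $\phi$ varies, $\dot\rho$ ranges over a dense subspace of the mean-zero functions in $L^2$. To see this, note that the adjoint of the linearized equation has the form $\partial_t\psi+\psi''=\mathcal B_t\psi'$, where $\mathcal B_t$ is uniformly bounded on $L^2$ for $t\le t_0$. If $\psi(t_0)$ is orthogonal to all $\dot\rho$, then $\psi(0)$ is constant. Constants solve the adjoint equation, so $\psi$ is constant by (P4).

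By (3.5), $(g/F(t_0))'$ has only positive frequencies. It therefore equals $G_\sigma$ for a real $\sigma$ of mean zero. Normalize $F^\epsilon$ by $F^\epsilon(t_0,0)=F(t_0,0)+\epsilon g(0)$. Then
$$
\frac{F^\epsilon(t_0,x)}{F(t_0,x)}=1+\epsilon\bigg(\frac{g(x)}{F(t_0,x)}+\int_0^xG_{\dot\rho-\sigma}\,dy\bigg)+O(\epsilon^2).
$$
Choose $\dot\rho$ so close to $\sigma$ in $L^2$ that $Z=F^\epsilon-F$ satisfies $\|Z(t_0)-\epsilon g\|_\infty\le(T-t_0)\epsilon$ for small $\epsilon$.

On $[t_0,\tau)$ we have
$$
\partial_tZ=Z''+2b_{\rho^\epsilon}Z'+q_{\rho^\epsilon}Z+\big\{2(b_{\rho^\epsilon}-b_\rho)F'+(q_{\rho^\epsilon}-q_\rho)F\big\}.
$$
By Proposition 3.2(iii), the term in braces is bounded by $C\|Z(t)\|_\infty$. The function $Z-\epsilon g$ solves the same equation with a further source bounded by $C\epsilon$. These constants do not depend on $t_0$ or $\phi$. The maximum principle and Gronwall's lemma give $\|Z(t)-\epsilon g\|_\infty\le C(T-t_0)\epsilon$ on $[t_0,\tau]$. Taking $t_0$ close to $T$ proves the first bound in (4.6). The second follows from (P1), since $\tau\to T>t_0$ as $\epsilon\to0$.

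*Step 4: the pattern cannot persist.* Of the two functions $F$ and $F^\epsilon$, let $\hat F$ be one with the longer lifespan and $\check F$ the other. Expand $\hat F$ as in (2.3) at its blow-up point near $x_j$, for $j\le\min(n,2)$. By Step 1 and Lemma 2.1(ii), the constants are uniform in $\epsilon$, $\kappa$ is bounded below, and the leading coefficient tends to $\alpha_j$.

Evaluate this expansion at the corresponding blow-up point of $\check F$. Its local coordinates satisfy $t\le0$, and $r\to0$ as $\epsilon\to0$. Since $\check F$ vanishes there, (4.6) with small $\delta$ gives
$$
|u|\le\epsilon/2\le|v|\le Cr^{k_j+1}. \tag{4.7}
$$
If $n\ge2$, the choice of $g$ also shows that $v$ has opposite signs for $j=1$ and $j=2$.

Suppose that $k_1\ge2$. Then $\check F'$ also vanishes at the first point, so $|u'|\le C\epsilon$ there. By (2.2), (2.3) and (4.7),
$$
cr^{k_1}\le|u|+r|u'|\le C\epsilon\le Cr^{k_1+1}.
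$$
This is impossible for small $\epsilon>0$.

Otherwise $n\ge2$ and $k_1=k_2=1$. At both points $u=x+O(r^2)$, so (4.7) gives $|x|\le Cr^2$. Hence $h_2=x^2+2t\le-r^2$ for small $\epsilon$, and (2.3) gives $v<0$ at both points. This contradicts the opposite signs. Therefore $\{K=1\}$ is dense in $\{T<\infty\}$. ∎

## 5 Concluding remarks

1. The normal form (2.3) is itself an exact solution when $b=0$. For $t<0$, (2.1) shows that $h_{k+1}/h_k$ maps each of the upper and lower half-planes into itself. Hence, for $\kappa>0$, all zeros of $F=h_k-i\kappa h_{k+1}$ lie in the lower half-plane. Formula (1.4) then gives a solution of (1.2) on the line which is a sum of $k+1$ Cauchy densities. At $t=0$, $k$ of them collapse and $Q_{1/\kappa}$ remains. Theorem 1.1 says that, under (A), every singularity has the same leading behaviour as one of these solutions.

2. Theorem 1.1 concerns interior points. At the origin of the chiral gas the drift $1/x$ has the same scaling as the diffusion, so it is not a perturbation. We expect Laguerre polynomials to replace Hermite polynomials there, but we have not proved this.

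3. The Lipschitz condition on $b$ is what keeps $q$ bounded when $\rho$ concentrates. We do not know how far it can be weakened before the law for $\lambda(t)$ changes.

4. Theorems 1.4 and 1.5 are proved on the circle only. Their extension to the line would require control of the tails of $\rho$.
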